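\documentclass[10pt,a4paper,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Vth}{\mathbb V_0}
\begin{document}

\title{Number of input impulses per output spike of Poisson-driven leaky integrate-and-fire neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The leaky integrate-and-fire neuron driven by a Poisson stream of excitatory impulses of fixed height is considered. The distribution of the number $N$ of input impulses spent on one output spike is found for every input intensity and every ratio $b>1$ of the threshold to the impulse height. Although the potential takes a continuum of values, $N-d-1$, where $d=\lceil b\rceil-1$, is distributed as a sum of $d$ geometric and $d$ Bernoulli variables, all independent. The geometric parameters, used as success probabilities of independent trials, give exactly the law of the number of parts exceeding $1/b$ in a Poisson--Dirichlet partition. When the mean input interval equals the relaxation time, this is the limit law of the number of large prime factors of a random integer. As a consequence, the moment-generating function of the output interspike interval is factorized. The mean interval is expressed through a ratio of two Poisson--Dirichlet probabilities, with a remainder of at most $d$ mean input intervals. For $b\to\infty$, with the intensity and the relaxation time fixed, the limits of the geometric parameters and the asymptotics of the remainder are found.
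\end{abstract}

\section{Introduction}
A neuron receives many impulses and emits few. Without leakage, it would emit one spike for a fixed number of identical input impulses. With leakage, a part of the excitation is lost while the neuron waits, and the number $N$ of impulses spent on one spike becomes random. Its distribution tells how the neuron thins out the stream it receives. In the diffusion approximation there are no individual input impulses, and this quantity disappears.

Exact results for the leaky integrate-and-fire (LIF) neuron mostly concern the duration of the output interspike interval (ISI). For Poisson input with a fixed impulse height, the differential-difference equations of this first passage problem are classical, and they can be integrated one voltage step at a time \cite{Tsurui,Tuckwell,Wilbur}. Kravchuk \cite{Kravchuk} expressed the ISI density at any threshold through integrals whose multiplicity grows with time. Closed formulas are known for exponentially distributed heights \cite{Novikov,Richardson}. For such heights, the mean first passage time, and hence the mean of $N$, has recently been found for renewal input, asymptotically in \cite{Bremont} and exactly in \cite{Wang}. These formulas rely on the lack of memory of the heights.

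Our starting point is the paper of Vidybida and Shchur \cite{VS}, which continues \cite{V16}. They obtained the moment-generating function of the ISI for a neuron which can be fired by two impulses. Their calculation succeeds because integrals of growing multiplicity form a geometric progression. In terms of $N$, their formula means that the probabilities $\Prob(N=k)$, $k\ge3$, are exactly geometric. This is unexpected, since the neuron remembers its potential, which is a continuous variable. Is this an accident of the lowest threshold? And what does the ratio of the progression count?

In the current paper both questions are answered for every ratio $b>1$ of the threshold to the impulse height. We prove that $N$ consists of a constant and $2d$ independent elementary terms, $d=\lceil b\rceil-1$, see Eq.~(\ref{main}). The single progression is replaced by exactly $d$ progressions. Their ratios also describe the number of long pieces of a randomly broken stick, Eq.~(\ref{KB}). This gives a product formula for the moment-generating function, Eq.~(\ref{mgf}), and a formula for the mean ISI, Eq.~(\ref{mean}). At fixed input intensity and relaxation time, the mean of $N$ grows as $b^{(1+o(1))b}$, and we determine it with an additive error $o(b/\ln b)$, Eq.~(\ref{meanas}).

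Several ingredients are known. Passage times of totally positive Markov chains from the lowest state have totally positive distributions \cite{Karlin,Assaf}, and Sec.~\ref{zerosC} adapts this fact to our chain. For a continuous state space it leaves both the number of elementary terms and their parameters undetermined. The stationary potential of a neuron without threshold has a generalized Dickman law, whose relation to the longest piece of the stick is classical \cite{Vervaat,ABT}. The law of the number of long pieces is known in the form of alternating sums of integrals \cite{Knuth,Griffiths,Lugo}. The reality of zeros in Sec.~\ref{zerosD} is a continuous analogue of a case of the theorem of Chudnovsky and Seymour \cite{CS}, and our induction follows the idea of Heilmann and Lieb \cite{HL}. To our knowledge, the finite decomposition of $N$, its exact relation to the broken stick, and the resulting formulas are new.

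\section{Preliminary results}

\subsection{Model description}
Let $\tau$ be the relaxation time, $h$ the impulse height and $\Vth>h$ the firing threshold. Input impulses form a Poisson process of intensity $\lambda>0$. Each of them adds $h$ to the potential, and during a time $s$ without impulses the potential is multiplied by $e^{-s/\tau}$. When the potential exceeds $\Vth$, the neuron fires and the potential is set to zero. We put
\[
r=\lambda\tau,\qquad b=\Vth/h,\qquad d=\lceil b\rceil-1 .
\]
Thus $1\le d<b\le d+1$. The case studied in \cite{VS} is $1<b<2$.

Let $\Delta_0,\Delta_1,\dots$ be the input intervals which follow a firing, and let $A_k=e^{-\Delta_k/\tau}$. The $A_k$ are independent, with $\Prob(A_k\le x)=x^r$ on $[0,1]$. Until the next firing, the potential just after the $k$-th impulse is $hX_k$, where
\[
X_0=0,\qquad X_{k+1}=1+A_kX_k .
\]
The number of input impulses per spike and the ISI duration are
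\[
N=\min\{k:X_k>b\},\qquad T=\Delta_0+\dots+\Delta_{N-1}.
\]
Any $\lfloor b\rfloor+1$ sufficiently close impulses fire the neuron from any state. Therefore $N$ is almost surely finite. We denote its generating function by $f(u)=\E u^N$.

The transition density of the chain $X_k$ is
\begin{equation}\label{Q}
Q(x,y)=r\,x^{-r}(y-1)^{r-1}\,\mathbf 1\{y<x+1\},\qquad x\ge1,\quad y>1 .
\end{equation}

\subsection{Long pieces of a broken stick}
Take a stick of length $v>0$ and break off pieces of lengths
\[
v(1-A_0),\quad vA_0(1-A_1),\quad vA_0A_1(1-A_2),\quad\dots
\]
Let $K_v$ be the number of pieces longer than $1$, and let $K=K_b$. Clearly $K\le d$. Also $\Prob(K_v=0)>0$. Indeed, for $v>1$ it is enough that a sufficiently large finite number of the first $A_j$ lie between $1-1/v$ and $1-1/(2v)$.

The lengths divided by $v$ and arranged in decreasing order have the Poisson--Dirichlet distribution with parameter $r$ \cite{ABT}. For $r=1$, by Billingsley's theorem \cite{Billingsley}, $K$ has the limit law, as $n\to\infty$, of the number of prime factors exceeding $n^{1/b}$ of a uniformly chosen integer from $[1,n]$. In that case $\Prob(K=0)$ is the Dickman function $\rho(b)$.

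\subsection{Totally positive sequences}\label{TP}
A matrix is called totally positive here if all its minors are non-negative. By the Cauchy--Binet formula, products of such matrices are totally positive. A sequence $a_0,a_1,\dots$, extended by zeros to negative indices, is called totally positive if the matrix $(a_{j-i})_{i,j\ge0}$ is. We use the following theorem \cite{AESW}: a totally positive sequence with $a_0>0$ has, near $u=0$, the generating function
\begin{equation}\label{edrei}
\sum_{k\ge0}a_ku^k=a_0e^{\gamma u}\prod_i\frac{1+\alpha_iu}{1-\beta_iu},
\end{equation}
where $\gamma,\alpha_i,\beta_i\ge0$ and $\sum_i(\alpha_i+\beta_i)<\infty$.

We also need the minors of the kernel (\ref{Q}). Let $x_1\le\dots\le x_k$ and $y_1<\dots<y_k$. The $i$-th row of the matrix $(\mathbf 1\{y_j<x_i+1\})$ consists of $m_i$ ones followed by zeros, where $0\le m_1\le\dots\le m_k\le k$. If $m_i=i$ for all $i$, the determinant is $1$. Otherwise there is a zero row or a pair of equal rows. Hence
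\begin{equation}\label{minor}
\det\big(Q(x_i,y_j)\big)=\mathbf 1\{m_i=i\text{ for all }i\}\prod_{i=1}^k r\,x_i^{-r}(y_i-1)^{r-1}\ \ge0 .
\end{equation}

\section{A finite representation of the generating function}
In this section $f(u)$ is represented as a ratio of two polynomials. The denominator counts packings of $[0,b]$ by unit intervals, and the numerator counts coverings.

\subsection{The denominator}
Consider the Fredholm determinant of $Q$ on the interval $(1,v)$:
\begin{equation}\label{fred}
D_v(u)=1+\sum_{k\ge1}(-u)^k\int\limits_{1<x_1<\dots<x_k<v}\det\big(Q(x_i,x_j)\big)\,dx_1\dots dx_k .
\end{equation}
For all real $v\le1$ we have $D_v=1$. Put
\[
w(x)=r(x-1)^{r-1}x^{-r}\quad(x>1),\qquad w(x)=0\quad(x\le1).
\]
By (\ref{minor}), the integrand in (\ref{fred}) equals $\prod_iw(x_i)$ if the intervals $(x_i-1,x_i)$ are disjoint, and it vanishes otherwise. So the $k$-th integral is positive for $k<v$ and zero for $k\ge v$. In particular, $D_b$ is a polynomial of degree exactly $d$. Separating the integration over the largest variable, we obtain
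\begin{equation}\label{Drec}
D_y(u)=D_x(u)-u\int_x^yw(t)D_{t-1}(u)\,dt,\qquad x\le y .
\end{equation}

Let us compare $D_v(u)$ with $E(v)=\E(1-u)^{K_v}$. Define
\[
W(v)=r\int_0^vt^{r-1}E(t)\,dt\quad(v>0),\qquad W(v)=0\quad(v\le0).
\]
The length $t$ which remains after the first break has density $rt^{r-1}v^{-r}$ on $(0,v)$. The first piece is longer than $1$ exactly when $t<v-1$. Therefore
\begin{equation}\label{EW}
v^rE(v)=W(v)-uW(v-1),\qquad v>0 .
\end{equation}
Thus $E$ is locally absolutely continuous, and differentiation gives $E'(v)=-uw(v)E(v-1)$ for $v>1$. Also $E=1$ on $(0,1]$. These conditions determine $E$ successively on $(1,2]$, $(2,3]$, and so on. By (\ref{Drec}), $D_v$ satisfies the same conditions. Hence
\begin{equation}\label{DK}
D_v(u)=\E(1-u)^{K_v}.
\end{equation}
It also follows from (\ref{EW}) that
\begin{equation}\label{Weq}
\big(v^{-r}W(v)\big)'=-ru\,v^{-r-1}W(v-1),\qquad v>0 .
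\end{equation}

\subsection{The numerator}
Fix $0<u<1$. For $v\le b$ introduce
\[
g(v)=\sum_{k\ge0}u^k\,\Prob(N>k,\ X_k\le v),\qquad
U(v)=\sum_{k\ge0}u^k\,\Prob(N>k,\ A_kX_k\le v).
\]
The recursion for $X_k$, and the independence of $A_k$ from $X_0,\dots,X_k$, give
\[
g(v)=1+uU(v-1),\qquad U(v)=\E\,g\big(\min(b,v/A_0)\big),\qquad 0<v\le b .
\]
Put $F=1-(1-u)U$, so that $F(v)=1$ for $v<0$. The first relation becomes $1-(1-u)g(v)=uF(v-1)$. At $v=b$ its left-hand side is $f(u)$. The variable $v/A_0$ has density $rv^rt^{-r-1}$ on $t>v$, so the second relation becomes
\[
v^{-r}F(v)=ru\int_v^bt^{-r-1}F(t-1)\,dt+b^{-r}f(u).
\]
Thus $F$ is locally absolutely continuous on $(0,b]$ and satisfies, almost everywhere, the same equation (\ref{Weq}) as $W$. Moreover,
\begin{equation}\label{Fb}
F(b)=uF(b-1)=f(u).
\end{equation}

From these two solutions we form the function
\[
H(x,y)=y^{-r}\big(F(x)W(y)-W(x)F(y)\big),\qquad 0<y\le b,\quad y-1\le x\le y .
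\]
By (\ref{Fb}), (\ref{EW}) and (\ref{DK}),
\begin{equation}\label{Hf}
uH(b-1,b)=f(u)\,b^{-r}\big(W(b)-uW(b-1)\big)=f(u)D_b(u).
\end{equation}
On the other hand, $H$ can be calculated without knowing $F$. If $x<0$, then $y<1$, $W(y)=y^r$ and $H=1$. If $x>0$, then $H(x,x)=0$, and (\ref{Weq}) gives $\partial_yH(x,y)=ru\,x^ry^{-r-1}H(y-1,x)$. Hence
\begin{equation}\label{Hrec}
H(x,y)=\begin{cases}
1,&x<0,\\[2pt]
\displaystyle u\int_x^y r\,x^rt^{-r-1}H(t-1,x)\,dt,&x>0 .
\end{cases}
\end{equation}
Every two applications of (\ref{Hrec}) lower the first argument by at least $1$, so the recursion terminates. We obtain $uH(b-1,b)=C(u)$, where
\begin{equation}\label{C}
C(u)=\sum_{k\ge2}c_ku^k,\qquad
c_k=\int\prod_{j=1}^{k-1}\frac{r\,y_j^{\,r}}{(1+y_{j+1})^{r+1}}\;dy_2\dots dy_k\ \ge0 .
\end{equation}
Here $y_0=b$, $y_1=b-1$, and the domain of integration is
\begin{equation}\label{cover}
\begin{cases}
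y_j-1<y_{j+1}<y_{j-1}-1,\quad j=1,\dots,k-1,\\
y_k<0<y_{k-1}.
\end{cases}
\end{equation}
The $y_j$ decrease, and the intervals $[y_j,y_j+1]$, $1\le j\le k$, cover $[0,b]$ in such a way that only neighbours overlap.

In (\ref{cover}) we have $0>y_k>b-k$, so $k>b$. If $k\ge2d+2$, then $0<y_{2d+1}<b-1-d\le0$, which is impossible. Together with (\ref{Hf}), this gives the required representation:
\begin{equation}\label{ratio}
f(u)=\frac{C(u)}{D_b(u)}=\frac{\sum_{k=d+1}^{2d+1}c_ku^k}{\E(1-u)^K}.
\end{equation}
Letting $u\to1$, we also find
\begin{equation}\label{norm}
C(1)=D_b(1)=\Prob(K=0)>0 .
\end{equation}

\section{Distribution of the number of input impulses}

\subsection{Zeros of the denominator}\label{zerosD}
Fix a complex $u$ with $\operatorname{Im}u>0$ and consider the sector
\[
S=\{\alpha-\alpha'u:\ \alpha>0,\ \alpha'\ge0\}.
\]
It does not contain zero. Let us prove that, for $x\le y\le x+1$,
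\begin{equation}\label{sector}
D_x(u)\ne0\quad\text{and}\quad R_{x,y}(u):=\frac{D_y(u)}{D_x(u)}\in S .
\end{equation}
If $x+y\le1$, then $y\le1$ and $D_x=D_y=1$. Suppose that (\ref{sector}) holds for $x+y\le n$, and take a pair with $x+y\le n+1$. The hypothesis for the pair $(x-1,x)$ gives $D_x(u)\neq0$. The hypothesis also applies to all pairs $(t-1,x)$ with $x\le t\le y$. By (\ref{Drec}),
\[
R_{x,y}(u)=1+\int_x^yw(t)\,\frac{-u}{R_{t-1,x}(u)}\,dt .
\]
Since
\[
\frac{-u}{\alpha-\alpha'u}=\frac{\alpha'|u|^2-\alpha u}{|\alpha-\alpha'u|^2},
\]
the integral is a non-negative combination of $1$ and $-u$. This proves (\ref{sector}).

If $x<y$ and $y>1$, the coefficient of $-u$ in that combination is strictly positive. The real rational function $R_{x,y}$ then maps the upper half-plane into the open lower one. Its local expansion at a real point shows that its real zeros and poles are simple, and that it decreases strictly between the poles.

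We need one more observation.
\begin{quote}
$(*)$ For a fixed $u_0$, the function $v\mapsto D_v(u_0)$ does not vanish identically on any open interval.
\end{quote}
Indeed, suppose that it vanishes on $I$. Then $u_0\ne0$ and $I\subset(1,\infty)$, and differentiation of (\ref{Drec}) shows that it vanishes on $I-1$. Repeating this, we reach the region $v\le1$, where $D_v=1$.

By (\ref{sector}), all zeros of $D_b$ are real. By (\ref{DK}), $D_b(u)\ge\Prob(K=0)>0$ for $u\le1$. If $u_0$ were a multiple zero, then $D_x(u_0)=0$ for all $x\in(b-1,b)$, because the zeros of $R_{x,b}$ are simple. This contradicts $(*)$. Therefore
\begin{equation}\label{Dprod}
D_b(u)=\prod_{i=1}^d(1-p_iu),\qquad 1>p_1>\dots>p_d>0 .
\end{equation}
In other words, the kernel $Q$ on $(1,b)$ has exactly $d$ non-zero eigenvalues, and they are positive and simple.

\subsection{Zeros of the numerator}\label{zerosC}
Let us show that the sequence $\Prob(N=k+2)$, $k\ge0$, is totally positive. Divide $(1,b]$ into equal consecutive cells $J_1,\dots,J_m$ with left ends $x_1,\dots,x_m$. Put $x_0=1$ and $J_{m+1}=(b,\infty)$, and define the square matrix
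\[
\Pi_{ij}=\int_{J_j}Q(x_i,y)\,dy,\qquad 0\le i\le m,\quad 1\le j\le m+1 .
\]
Its minors are integrals of the determinants (\ref{minor}), so it is totally positive.

This matrix describes a neuron which starts from $X_1=1$ and whose potential, after each further impulse which does not fire it, is rounded down to the left end of its cell. Let $N_m$ be the number of the impulse which fires this neuron, with the same $A_k$ as before. After $k$ impulses the accumulated rounding error is at most $k(b-1)/m$. Almost surely no $X_k$ equals $b$. Hence $N_m\to N$ almost surely.

Take a row vector $(e_L,\dots,e_1,\sigma)$, where the $e_j$ are scalars and $\sigma$ has $m$ components. For $j=1,\dots,L$ in turn, replace the adjacent block $(e_j,\sigma)$ by $(\sigma',o_j)=(e_j,\sigma)\Pi$, and call $\sigma'$ the new $\sigma$. The final vector is $(\sigma,o_L,\dots,o_1)$. Each step is a multiplication by a block diagonal matrix $\operatorname{diag}(I,\Pi,I)$, so the matrix of the whole transformation is totally positive.

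Here $e_j$ is the mass introduced at the potential $1$ at step $j$, and $o_j$ is the mass which fires at that step. The coefficient of $e_i$ in $o_j$ is therefore $\Prob(N_m=j-i+2)$. Reversing the order of both rows and columns does not change minors. So the matrix $\big(\Prob(N_m=j-i+2)\big)_{i,j=1}^L$ is totally positive for every $L$. It remains to let $m\to\infty$.

Deleting leading zeros of the sequence only deletes columns of its matrix. Thus (\ref{edrei}) applies, and all zeros of the rational function $f$ lie in $(-\infty,0]$. The polynomial $C$ is positive for $u>0$, so it has no common zero with $D_b$. Hence all zeros of $C$ lie in $(-\infty,0]$ as well. Taking into account the range of powers in (\ref{ratio}), we obtain
\begin{equation}\label{Cprod}
C(u)=C(1)\,u^{d+1}\prod_{i=1}^d(1-q_i+q_iu),\qquad 0\le q_i\le1 .
\end{equation}

\subsection{Decomposition into independent terms}
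Substitute (\ref{Dprod}) and (\ref{Cprod}) into (\ref{ratio}) and use (\ref{norm}):
\begin{equation}\label{fprod}
f(u)=u^{d+1}\prod_{i=1}^d(1-q_i+q_iu)\,\frac{1-p_i}{1-p_iu}.
\end{equation}
Similarly, (\ref{DK}) and (\ref{Dprod}) give
\begin{equation}\label{Kprod}
\E\,\zeta^K=\prod_{i=1}^d(1-p_i+p_i\zeta).
\end{equation}
We have arrived at the main result.

\medskip
\emph{For every $b>1$ and $r>0$, the following equalities in distribution hold:}
\begin{align}
N&\overset{\rm law}{=}d+1+\sum_{i=1}^d(B_i+G_i),\label{main}\\
K&\overset{\rm law}{=}\sum_{i=1}^d\mathbf 1\{G_i>0\}.\label{KB}
\end{align}
\emph{Here all $B_i$ and $G_i$ are independent, $\Prob(B_i=1)=1-\Prob(B_i=0)=q_i$, and $\Prob(G_i=k)=(1-p_i)p_i^k$ for $k\ge0$. The parameters are given by (\ref{Dprod}) and (\ref{Cprod}).}
\medskip

The fraction (\ref{ratio}) is irreducible, and its polynomial part has degree at most $d+1$. Expansion into partial fractions therefore gives
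\[
\Prob(N=k)=\sum_{i=1}^d\gamma_ip_i^k,\qquad k\ge d+2,
\]
with constants $\gamma_i\ne0$. For $d=1$ there is a single progression. By (\ref{KB}), its ratio is the probability that a stick of length $\Vth$ yields a piece longer than $h$.

\section{Moment-generating function and mean ISI}
Let $z<\lambda$ be real. The event $\{N=k\}$ is determined by $\Delta_0,\dots,\Delta_{k-1}$, and on this event their joint density is $\lambda^ke^{-\lambda T}$. Multiplication by $e^{zT}$ turns it into $(\lambda/(\lambda-z))^k$ times the density corresponding to the intensity $\lambda-z$. Summing over $k$, we find
\begin{equation}\label{tilt}
M(z):=\E e^{zT}=\widetilde\E\Big(\frac{\lambda}{\lambda-z}\Big)^N,
\end{equation}
where the tilde means that $r$ is replaced by $r-\tau z$. By (\ref{main}), this is finite exactly when $z<\lambda(1-\tilde p_1)$. The latter condition holds for all $z\le0$. It also holds for small positive $z$, since the coefficients of $D_b$ are continuous in $r$. Under this condition, (\ref{fprod}) gives
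\begin{equation}\label{mgf}
M(z)=\Big(\frac{\lambda}{\lambda-z}\Big)^{d+1}\prod_{i=1}^d
\frac{(1-\tilde p_i)\big(\lambda-(1-\tilde q_i)z\big)}{\lambda(1-\tilde p_i)-z}.
\end{equation}
Note that $\tilde p_i$ and $\tilde q_i$ depend on $z$. So (\ref{mgf}) does not assert a decomposition of $T$ itself into independent terms.

For the mean ISI $\mu_1$, Wald's identity gives $\lambda\mu_1=\E N$. By (\ref{Kprod}),
\[
\sum_{i=1}^d\E G_i=\sum_{i=1}^d\frac{p_i}{1-p_i}=\frac{\Prob(K=1)}{\Prob(K=0)}.
\]
Therefore, \emph{for every $b>1$ and $r>0$,}
\begin{equation}\label{mean}
\lambda\mu_1=\frac{\Prob(K=1)}{\Prob(K=0)}+d+1+\delta,\qquad \delta=\sum_{i=1}^dq_i\in[0,d].
\end{equation}
For $r=1$, the first term is the limit of the ratio of two counts of integers in $[1,n]$: those with exactly one prime factor above $n^{1/b}$, and those with none.

\section{Dependence on the threshold}
Throughout this section $r$ is fixed.

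\subsection{Geometric parameters}
Write $p_i=p_i(b)$, and put $p_i(b)=0$ for $b\le i$. Let $1<x<y\le x+1$. The function $R_{x,y}$ equals $1$ at $u=0$ and decreases between its simple poles. Hence its zeros and poles on the positive half-axis alternate, starting with a zero. So in every interval $(0,u]$ the polynomial $D_y$ has at least as many zeros as $D_x$. This means that $p_i(y)\ge p_i(x)$. By $(*)$, $p_i$ cannot be a positive constant on an interval. Thus $p_i(b)$ increases strictly for $b>i$. Denote its limit by $\pi_i$.

Expanding the determinants in (\ref{fred}) into cycles and taking the logarithm of the series, we obtain the usual trace formula
\[
\sum_ip_i(b)^k=\int_{(1,b)^k}Q(x_1,x_2)Q(x_2,x_3)\cdots Q(x_k,x_1)\,dx_1\dots dx_k .
\]
Let $k\ge2$ and $b\to\infty$. Monotone convergence applies on both sides. In the limiting integral introduce the variables
\[
a_j=\frac{x_{j+1}-1}{x_j},\qquad j=1,\dots,k,\qquad x_{k+1}=x_1 .
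\]
They map the set where the integrand is positive bijectively onto $(0,1)^k$, because a composition of the contractions $x\mapsto1+a_jx$ has a unique fixed point, and this point exceeds $1$. The absolute value of the Jacobian $\partial a/\partial x$ is $(1-\prod_ja_j)/\prod_jx_j$, and $Q(x_j,x_{j+1})=ra_j^{r-1}/x_j$. Hence
\[
\sum_{i\ge1}\pi_i^k=\int_{(0,1)^k}\frac{\prod_jra_j^{r-1}\,da_j}{1-a_1\cdots a_k}
=\sum_{m\ge0}\Big(\frac r{r+m}\Big)^k,\qquad k\ge2 .
\]
Both sequences are non-increasing. Taking $k$-th roots and letting $k\to\infty$, we see that their first terms coincide. Cancel these terms and repeat the argument. We conclude that \emph{for $b>i$ the parameter $p_i(b)$ increases strictly, and}
\begin{equation}\label{plim}
\lim_{b\to\infty}p_i(b)=\frac{r}{r+i-1}.
\end{equation}
In particular, $p_2<r/(r+1)$ at every threshold. Only one of the geometric terms in (\ref{main}) has an unbounded mean as $b$ grows.

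\subsection{Bernoulli parameters}
Let us find the asymptotics of $\delta$ in (\ref{mean}). For this purpose we estimate $C(1)$ from below and $C(b^\theta)$ from above, for a fixed $\theta$ with $|\theta|<1/2$. We use the auxiliary function familiar from the theory of the Dickman function \cite{deBruijn}. For $t\ge1$, let $\xi(t)\ge0$ be the root of $\int_0^1e^{s\xi}ds=t$, and put $\xi(t)=0$ for $t<1$. This function is non-decreasing, and $\xi(t)=\ln t+\ln\ln t+o(1)$ as $t\to\infty$. For $\kappa>0$ put
\[
\psi_\kappa(x)=\exp\Big(-\int_0^x\xi(t/\kappa)\,dt\Big).
\]
For $0\le s\le1$, the logarithm of $\psi_\kappa(x-s)/\psi_\kappa(x)$ lies between $s\xi((x-1)/\kappa)$ and $s\xi(x/\kappa)$. Therefore
\begin{equation}\label{psi}
(x-1)\psi_\kappa(x)\le\kappa\int_{x-1}^x\psi_\kappa(t)\,dt\le x\psi_\kappa(x),\qquad x\ge\kappa+1 .
\end{equation}
For $\kappa=rb^\theta$, integration of the asymptotics of $\xi$ gives
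\begin{equation}\label{psias}
\ln\psi_\kappa(b\pm1)=-b\big(\Lambda-\theta\ln b+\ln(1-\theta)+o(1)\big),
\end{equation}
where $\Lambda=\ln(b/r)+\ln\ln b-1$.

The following comparison will be used twice. Let $x_0>0$, let $\varphi$ and $\psi$ be locally bounded, and let $\varphi\le\psi$ on $[x_0-1,x_0]$. Suppose that
\[
x\varphi(x)\le\kappa\int_{x-1}^x\varphi,\qquad x\psi(x)\ge\kappa\int_{x-1}^x\psi,\qquad x>x_0 .
\]
Then $\varphi\le\psi$ for $x>x_0$, by Gronwall's inequality applied to $\max(\varphi-\psi,0)$.

By (\ref{EW}) at $u=1$, the positive continuous function $\psi(x)=x^{r-1}D_x(1)$ satisfies $x\psi(x)=r\int_{x-1}^x\psi$ for $x>1$. Take $x_0=r+2$ and $\varphi(x)=\varepsilon\psi_r(x+1)$, with a sufficiently small constant $\varepsilon>0$. By (\ref{psi}), the comparison applies. With (\ref{norm}) and (\ref{psias}) it gives
\begin{equation}\label{lower}
\ln C(1)\ge-b(\Lambda+o(1)).
\end{equation}

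The recursion (\ref{Hrec}) defines $H(x,y)$ as a polynomial in $u$ with non-negative coefficients, independent of $b$. Put $u=b^\theta$, $\kappa=ru$ and $\varphi(x)=H(x,x+1)$. The function $H$ is non-decreasing in its second argument, and $x^rt^{-r-1}\le1/x$ for $t\ge x$. Hence $x\varphi(x)\le\kappa\int_{x-1}^x\varphi$ for $x>1$.

The kernel $rx^rt^{-r-1}$ in (\ref{Hrec}) has mass at most $1$, and the recursion stops after at most $2x+2$ steps. So $\varphi(x)\le\max(1,u)^{2x+2}$. Take $x_0=\sqrt b$, which exceeds $\kappa+1$ for large $b$. On $[x_0-1,x_0]$ we have $\varphi\le e^{O(\sqrt b\ln b)}\psi_\kappa$, and by the comparison this inequality persists for $x>x_0$. Since $C(u)=u\varphi(b-1)$,
\begin{equation}\label{upper}
\ln C(b^\theta)\le-b\big(\Lambda-\theta\ln b+\ln(1-\theta)+o(1)\big).
\end{equation}

By (\ref{Cprod}), $C(u)/C(1)$ is the generating function of a random variable with mean $d+1+\delta$. Jensen's inequality, (\ref{lower}) and (\ref{upper}) yield
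\[
\theta(d+1+\delta)\ln b\le\ln\frac{C(b^\theta)}{C(1)}\le\theta b\ln b-b\ln(1-\theta)+o(b).
\]
As $d+1=b+O(1)$, it follows that
\[
\theta\,\frac{\delta\ln b}{b}\le-\ln(1-\theta)+o(1).
\]
Divide by $\theta$, let $b\to\infty$, and then let $\theta\to0$ from each side. This gives $\delta\ln b/b\to1$. Finally, \emph{for fixed $r$ and $b\to\infty$,}
\begin{equation}\label{meanas}
\lambda\mu_1=\frac{\Prob(K=1)}{\Prob(K=0)}+b+(1+o(1))\frac b{\ln b}.
\end{equation}
The first term here equals $b^{(1+o(1))b}$. Indeed, (\ref{lower}) and (\ref{upper}) at $\theta=0$ give $\Prob(K=0)=b^{-(1+o(1))b}$, while $1\ge\Prob(K=1)\ge\Prob(bA_0<1)=b^{-r}$ for $b\ge2$.

\section{Verification in particular cases}
First let $1<b<2$. In the notation of \cite{VS}, $a=b-1$ and $\beta=(b-1)/b$. From (\ref{fred}), (\ref{C}) and (\ref{norm}),
\[
p_1=r\int_0^\beta\frac{y^{r-1}dy}{1-y}=r\beta^r\Phi(\beta,1,r),\qquad c_2=1-a^r,\qquad c_3=a^r-p_1,
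\]
where $\Phi$ is the Lerch transcendent. Thus $f(u)=u^2+a^ru^2(u-1)/(1-p_1u)$, and (\ref{tilt}) gives
\[
M(z)=\frac{\lambda^2}{(\lambda-z)^2}+\frac{\lambda^2z}{(\lambda-z)^3}\,
\frac{a^{r-\tau z}}{1-r\beta^{r-\tau z}\Phi(\beta,1,r-\tau z)} .
\]
This is the formula of Vidybida and Shchur.

Now let $b=3$ and $r=1$, so that at least four impulses are needed. Then
\[
D_3(u)=1-u\ln3+Ju^2,\qquad J=\int_1^2\frac{\ln y}{1+y}\,dy\approx0.14722 .
\]
In (\ref{C}) only two coefficients are non-zero. After the inner integrations they are
\begin{align*}
c_4&=\int_1^2\frac{4-2y-2y\ln(2/y)}{(1+y)^2}\,dy\approx0.03920,\\
c_5&=\int_1^2\frac{2(y-1)\ln2-y\ln y}{(1+y)^2}\,dy\approx0.00941 .
\end{align*}
Direct integration gives $c_4=\Prob(X_4>3)$ and $c_4+c_5=1-\ln3+J=\rho(3)$, as required by (\ref{ratio}) and (\ref{norm}). The parameters in (\ref{main}) are $p_1\approx0.942$, $p_2\approx0.156$, $q_1=1$ and $q_2\approx0.194$. The neuron spends on average about $20.74$ impulses per spike.

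\section{Conclusions}
The number of input impulses per output spike has been studied for the LIF neuron with excitatory Poisson input of fixed height and reset to rest. At any threshold above the impulse height, this number is distributed as a constant plus finitely many independent geometric and Bernoulli terms, Eq.~(\ref{main}). One more geometric term appears each time the threshold passes a multiple of the impulse height. The progression found in \cite{VS} is the first instance of this rule. The geometric parameters are determined by the number of long pieces in the Poisson--Dirichlet partition, Eq.~(\ref{KB}), and at fixed $\lambda\tau$ they increase with the threshold to the limits (\ref{plim}). For the output ISI, this gives the factorization (\ref{mgf}) and the formulas (\ref{mean}) and (\ref{meanas}) for the mean.

\end{document}
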